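# An Entanglement Barrier for Convolutional and Recurrent Wave Functions of Long Spin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional and recurrent networks can carry far more entanglement than matrix product states of the same size. This has raised the hope that they escape the exponential cost of representing time-evolved states. We prove that they do not for two standard models of chaotic dynamics, on long chains and with accuracy measured by global fidelity. For a Haar-random brickwork circuit of large depth $t$ on $6^t$ spins, with high probability every such network of fidelity at least $1/2$ has size $2^{\Omega(t)}$. This covers undilated convolutional and left-to-right recurrent networks with arbitrary weights, either with any non-linearity and $2^{o(t)}$-bit activations, or as arithmetic circuits with exact arithmetic. The bound follows from a theorem on all one-dimensional circuits in a random product basis. For the clean self-dual kicked Ising chain with an irrational field and length $t^{16t}$, the required memory equals the bond dimension $2^t$ up to a factor $O(t)$. At zero field the entanglement is the same, yet $t$ bits suffice. No complexity-theoretic assumption is used.

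---

*Introduction.—* After $t$ steps of chaotic local dynamics, the entanglement across a cut of a spin chain is of order $t$. A matrix product state (MPS) then needs a bond dimension exponential in $t$. Overcoming this entanglement barrier is one of the main motivations for neural-network wave functions [1].

Levine, Sharir, Cohen and Shashua [2] gave this hope a formal basis. They showed that overlapping convolutions and stacked recurrent layers re-use information, and thereby support much higher Schmidt rank than their tensor network counterparts. For instance, a convolutional network of depth $L$ and kernel size $K$ reaches Schmidt rank $2^t$ with $LK=O(t)$. Related works quantify the capacity of other architectures and their relation to tensor networks [3–5]. A capacity result shows that a network represents *some* highly entangled state. It leaves open whether the network represents the states that dynamics produces.

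The numerical evidence is mixed. Modest networks perform well in demanding simulations [6,7], but Lin and Pollmann [8] observed parameter counts growing exponentially with time and asked for an explanation. Such experiments do not easily separate a failure of representation from a failure of training.

Rigorous work has related network size to conditional correlations [9], to Walsh spectra [10], and to the classical mutual information across a cut [11]. The last of these is at most $t$ bits in our setting. Closest to this letter, Qian and Wang [12] bound the memory of an exact finite-precision autoregressive representation by the entropy of its conditional states. They extend this to approximations of stabilizer states, and construct a state whose memory is exponential in its entanglement. We know of no earlier unconditional bound, exponential in time, on approximating the states of generic local dynamics with deep networks.

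In this letter we prove such bounds for the architectures of Ref. [2] and their standard relatives. On exponentially long chains, random circuits require memory $2^{\Theta(t)}$ (Theorem 1). More generally, any circuit on a long enough chain requires large memory in a random product basis, provided its measurement entropy in such bases is nearly maximal (Theorem 2). For the self-dual kicked Ising chain with an irrational field, which involves no randomness, we obtain the sharp growth rate on chains of length at least $t^{16t}$ (Theorem 3).

*Memory of convolutional and recurrent networks.—* A network on $N$ spins computes a nonzero, unnormalized function $\phi:\{0,1\}^N\to\mathbb C$. Its fidelity with a unit vector $\psi$ is
$$F(\phi,\psi)=|\langle\psi|\phi\rangle|^2/\|\phi\|^2 .$$
For a prefix $x\in\{0,1\}^k$, the *slice* $\phi_x=\phi(x,\cdot)$ is a vector on the remaining spins.

Counting distinct slices is a classical way to measure memory [12,13]. We also need to cover networks that pass exact real numbers across a cut. Say that $\phi$ has type $(B,W,\Delta)$, with $\Delta\ge1$, if the following holds for every $k$. There are at most $2^B$ polynomial maps $\mathbb R^W\to\mathbb C^{2^{N-k}}$ of degree at most $\Delta$, and every slice at $k$ is a scalar multiple of a point in one of their images. The *memory* of $\phi$ is
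$$\mu(\phi)=\min\,\big[B+W\log_2(2\Delta)\big],\tag{1}$$
where the minimum is over all types of $\phi$.

Recall the two polynomial architectures of Ref. [2]. A Recurrent Arithmetic Circuit (RAC) updates layer $l$ at site $k$ by $\mathbf h^l_k=(W^{\mathrm H,l}\mathbf h^l_{k-1})\odot(W^{\mathrm I,l}\mathbf h^{l-1}_k)$, where $\odot$ is the entrywise product. In a Convolutional Arithmetic Circuit (CAC), each node is the entrywise product of linear images of the nodes in its window. Both have a linear read-out.

**Claim 1.** (Proof in Supplemental Material) *Consider left-to-right recurrent networks with $L$ layers of $R$ hidden units. Consider also undilated convolutional networks with $L$ convolution or pooling layers, windows of size at most $K$, at most $r$ channels, any strides, and an optional final global pooling. For arbitrary complex weights, which may vary from site to site, the memory obeys:*

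| Network | Bound on $\mu$ |
|---|---|
| Recurrent, any cell, $b$-bit hidden values | $bLR$ |
| RAC, exact arithmetic | $O(L^2R\log N)$ |
| Convolutional, any non-linearity, $b$-bit activations and pooling accumulators | $O(bLKr)$ |
| CAC, exact arithmetic | $O\big(LKr(L\log K+\log N)\big)$ |

We call $LR$, or $LKr$, the *size* of the network. The Schmidt rank can be exponential in the size, which is the advantage found in Ref. [2]. Entanglement therefore forces only a memory of order $t$ at depth $t$.

In the other direction, a state of depth $t$ is an MPS of bond dimension at most $2^t$. It thus has $\mu\le2^{t+1}$, and a one-layer RAC of width $2^{t+1}$ with site-dependent weights represents it exactly. We now determine where the cost lies between these two extremes.

*Memory in random circuits.—* A brickwork circuit of depth $t$ on an open chain applies $t$ layers of two-spin gates, alternating between odd and even bonds.

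**Theorem 1.** (Proof in Supplemental Material) *Let $t$ be sufficiently large and $N\ge6^t$. Let $\psi$ be obtained from $|0^N\rangle$ by a brickwork circuit of depth $t$ with independent Haar-random gates. With probability at least $1-0.96^t$, every $\phi$ with $\mu(\phi)\le1.05^t$ satisfies*
$$F(\phi,\psi)\le\exp(-N/6^t).$$

The network may be chosen after the circuit, with unlimited computational effort. Combining the theorem with Claim 1 gives:

**Corollary 1.** *Take $N=6^t$ and $b=2^{o(t)}$. With probability tending to one, every network in Claim 1 that reaches fidelity $1/2$ with $\psi$ has size $2^{\Omega(t)}$.*

The circuit itself has only $O(t)$ parameters per site, and the network may use fresh weights at each site. The obstruction is therefore the amount of information that must cross a cut, rather than a count of parameters.

Theorem 1 is a case of a statement about arbitrary circuits. Let $G=G_1\otimes\cdots\otimes G_N$ be a product of independent Haar-random single-spin unitaries, so that $G\psi$ is $\psi$ written in a random product basis. Define the *entropy deficit* per site,
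$$\delta(\psi)=\ln2-\tfrac1N\,\mathbb E_G\,H\big(|G\psi|^2\big),\tag{2}$$
where $H$ is the Shannon entropy of the Born distribution, in nats.

**Theorem 2.** (Proof in Supplemental Material) *There is an absolute constant $m_0$ such that the following holds for all integers $m\ge m_0$, $t\ge1$ and $N\ge2^tm^6$. Let $\psi$ be obtained from a product state by any nearest-neighbor circuit of depth $t$. With probability at least $1-2^{16}m^3\delta(\psi)-2^{-m}$ over $G$, every $\phi$ with*
$$\mu(\phi)\le\frac{m}{50\,(t+\log_2m)}$$
*satisfies $F(\phi,G\psi)\le\exp\!\big(-N/(2^tm^{17})\big)$.*

Thus on a long chain a deficit $\delta$ forces memory of order $\delta^{-1/3}/(t+\log\delta^{-1})$ in most product bases. For random circuits, the anticoncentration method of Refs. [14,15] makes $\delta$ exponentially small in $t$.

The proof has three steps. First, a small deficit implies that flipping any one of $m$ spins before a cut typically yields a nearly orthogonal slice. Second, a tiny random change of basis then moves slices in many independent directions, so that two of them almost never align. This step is in the spirit of Abelson's rank bound for distributed computation [16] and of transversality in fractal geometry [17]. Third, a nested family of projectors converts the resulting local errors into an exponentially small global fidelity.

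*Memory in the kicked Ising chain.—* We next remove all randomness. Let $\mathsf H$ be the Hadamard gate, and set
$$U_g=\mathsf H^{\otimes N}\prod_{i=1}^{N-1}\mathrm{CZ}_{i,i+1}\prod_{i=1}^Ne^{-\mathrm igZ_i},\qquad\psi_{g,t}=U_g^{\,t}\,|+\rangle^{\otimes N}.\tag{3}$$
Up to boundary fields and a shift of $g$, this is the self-dual kicked Ising chain [18–20]. For every $g$, each cut at distance at least $t$ from both ends has $2^t$ equal Schmidt coefficients [19,20].

**Theorem 3.** (Proof in Supplemental Material) *Let $g/\pi$ be irrational, $t\ge t_0(g)$ and $N\ge t^{16t}$. Every $\phi$ with $\mu(\phi)\le2^t/(8t)$ satisfies*
$$F(\phi,\psi_{g,t})\le\exp(-N/t^{16t}).$$

Since $\mu(\psi_{g,t})\le2^{t+1}$, this is sharp up to a factor $O(t)$. At $N=t^{16t}$, a depth-$L$ RAC of fidelity $1/2$ needs
$$L^2R=\Omega\big(2^t/(t^2\log t)\big),$$
while a one-layer RAC with shared weights and width $2^{t+1}$ is exact. Depth polynomial in $t$ therefore saves at most a factor polynomial in $t$ over the MPS.

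At $g=0$ the state is a stabilizer state. Its nonzero slices are pairwise parallel or orthogonal, so they lie on at most $2^t$ lines and $\mu\le t$ (cf. Ref. [12]). States with identical Schmidt spectra across the bulk cuts can thus differ exponentially in memory.

The proof builds on deep thermalization. Ho and Choi [20] showed that the conditional states of this model become uniformly distributed as the measured region grows. We need a rate of convergence for moments of order $2^t$. Polynomial rates for dual-unitary circuits are known under additional assumptions [21]. We prove a slower rate with no such assumptions, which suffices because $N$ enters Claim 1 only through its logarithm.

*Discussion.—* Re-use of information lets deep networks support exponentially large Schmidt rank. For the dynamics considered here, it does not remove the exponential cost in time. A network must specify which conditional state follows a given prefix, and under these dynamics that description has length exponential in the entanglement.

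The scope of the results is as follows. The constants are not optimized, and the statements are asymptotic in $t$. Exponentially long chains are unavoidable for an exponential memory bound, because $\mu\le N$ for every function. The bounds concern global fidelity, and do not exclude cheaper approximations of local observables at fixed accuracy. They do not cover a basis optimized for the given circuit, or continuous-time evolution on short chains as simulated in Ref. [8].

The theorems also identify what an architecture needs in order to escape them: exponentially many numbers must cross each cut. Attention, dilated convolutions and fully-connected layers can have memory of order $N$, so the present bounds do not exclude them. Whether they can use this memory at a cost per site of $2^{o(t)}$ remains open.

---

## Supplemental Material

## A. Memory of Convolutional and Recurrent Networks

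*Proof* (of Claim 1). Fix a cut $k$.

In a recurrent network, the slice is determined by the $LR$ hidden values at site $k$. If the amplitude is a product of factors emitted along the chain, as in autoregressive models, this remains true up to a scalar. With $b$-bit values we may take $B=bLR$ and $W=0$.

In an RAC, let $e_l(j)$ be the degree of $\mathbf h^l_{k+j}$ in the hidden values at site $k$, with the later spins fixed. Then $e_0=0$, $e_l(0)=1$ for $l\ge1$, and $e_l(j)\le e_l(j-1)+e_{l-1}(j)$. Hence $e_l(j)\le(j+1)^{l-1}$. We may take $B=0$, $W=2LR$ and $\Delta=(N+1)^{L-1}$.

In a convolutional network, call the first $k$ inputs *left*, and call any other node left if all its non-padding inputs are left. The left nodes form an initial segment of each layer. Only the last $K-1$ of them can feed a node that is not left. The slice is determined by these nodes, together with the global pooling accumulated over the left nodes of the last layer. This makes $O(LKr)$ numbers. In a CAC the output is a polynomial of degree at most $NK^L$ in them. ∎

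An MPS with matrices $A_0,A_1$ of size $\chi$ is a one-layer RAC of width $2\chi$. Let $W^{\mathrm H}$ send $(h_0,h_1)$ to $(A_0(h_0+h_1),A_1(h_0+h_1))$, and let the input mask retain the block labeled by the current spin. This gives the upper bounds quoted in the main text.

## B. From Hard Windows to Fidelity

Write $(k,\ell]=\{k+1,\dots,\ell\}$. A *line* is a one-dimensional complex subspace. The sine of the angle between two lines is a metric, equal to $2^{-1/2}$ times the Frobenius distance between their projectors.

Suppose that a unit vector $\psi$ comes with subspaces $\mathcal S_k$ of the Hilbert space of the spins $(k,N]$, for $0\le k\le N$, such that
$$\psi\in\mathcal S_0,\qquad\mathcal S_k\subseteq\mathbb C^2\otimes\mathcal S_{k+1},\qquad\dim\mathcal S_k\le2^t.\tag{4}$$
Let $P_k$ project onto $\mathcal S_k$ and act as the identity on the first $k$ spins. Then $P_0\le P_1\le\cdots\le P_N$.

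Fix $\beta>0$. For a vector $w$ on $(k,N]$ and a cut $\ell\ge k$, define
$$d_\ell(w)^2=\min_{\mathcal L}\sum_{x\in\{0,1\}^{\ell-k}}\operatorname{dist}(w_x,\mathcal L)^2,\tag{5}$$
where $\mathcal L$ ranges over unions of at most $2^\beta$ lines. The function $d_\ell$ is the distance to a cone, so it is homogeneous and $1$-Lipschitz. It is unchanged by unitaries acting after the cut $\ell$.

A window $(k,k+n]$ is *$(\beta,\varepsilon)$-hard* if every unit vector $w\in\mathcal S_k$ has a cut $\ell\in(k,k+n]$ with $d_\ell(w)\ge\varepsilon$.

**Claim 2.** *Let $0<\varepsilon\le1$, and suppose there are $\nu$ disjoint $(\beta,\varepsilon)$-hard windows. If*
$$\mu(\phi)\,\big(3t+10+\log_2(1/\varepsilon)\big)\le\beta,$$
*then $F(\phi,\psi)\le e^{-\nu\varepsilon^2/16}$.*

*Proof.* Put $\eta=\varepsilon/2$. We first show that, at any cut $\ell$, the nonzero vectors $P_\ell\phi_x$ lie within sine distance $\eta$ of a set of at most $2^\beta$ lines.

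We use Warren's bound in the form that allows zero signs [22]: $q\ge W$ real polynomials of degree at most $d$ in $W$ variables realize at most $(8edq/W)^W$ sign patterns. For any $q\ge1$ they therefore realize at most $(8edq)^W$.

Take a type $(B,W,\Delta)$ attaining $\mu(\phi)$, and compose one of its polynomial maps with $P_\ell$. In an orthonormal basis of $\mathcal S_\ell$, this gives a polynomial map $p:\mathbb R^W\to\mathbb C^D$ with $D\le2^t$. Consider the polynomials
$$\operatorname{Re}(p_i\bar p_j)-c\|p\|^2,\qquad\operatorname{Im}(p_i\bar p_j)-c\|p\|^2,\qquad c\in\tfrac\eta D\mathbb Z\cap[-1,1].$$
There are at most $6D^3/\eta$ of them, of degree at most $2\Delta$.

Suppose two points with $p\ne0$ have the same sign pattern. Then the entries of their projectors $pp^\dagger/\|p\|^2$ agree to within $\eta/D$ in real and imaginary parts, so their sine distance is at most $\eta$. Choosing one line per pattern and per map gives at most
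$$2^B\big(2^9\Delta D^3/\eta\big)^W\le2^\beta$$
lines, as required.

Now let $(k,k+n]$ be hard, and fix $a\in\{0,1\}^k$. Set $w=P_k\phi_a$ and $w'=P_{k+n}\phi_a$. Choose $\ell$ in the window with $d_\ell(w)\ge\varepsilon\|w\|$. The covering just proved gives $d_\ell(P_\ell\phi_a)\le\eta\|w'\|$. Nesting gives $\|P_\ell\phi_a-w\|\le\|w'-w\|$. Hence
$$\varepsilon\|w\|\le\|w'-w\|+\tfrac\varepsilon2\|w'\|.$$
Since $\|w\|\ge\|w'\|-\|w'-w\|$, it follows that $\|w'-w\|\ge\varepsilon\|w'\|/4$.

The vectors $w$ and $w'-w$ are orthogonal. Summing over $a$ therefore yields
$$\|P_k\phi\|^2\le(1-\varepsilon^2/16)\,\|P_{k+n}\phi\|^2.$$
Multiply these inequalities over the hard windows, using monotonicity of $\|P_k\phi\|$ between them. The claim follows from $|\langle\psi|\phi\rangle|\le\|P_0\phi\|$. ∎

## C. Hard Windows in a Random Basis

In this section $m$ exceeds a large absolute constant, all implied constants are absolute, and $\beta=m/6$. We begin with a single block of $m$ spins.

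**Claim 3.** *Let $\Phi\in(\mathbb C^2)^{\otimes m}\otimes\mathcal H$ be a unit vector, with $\mathcal H$ finite-dimensional. Let $G$ be a Haar-random product unitary on the $m$ spins. Set*
$$u_x=2^{m/2}(G\Phi)_x,\qquad p(x)=2^{-m}\|u_x\|^2,\qquad\kappa=m\ln2-H(p).$$
*Let $f(G)$ be the largest fraction of strings $x$ with $\operatorname{dist}(u_x,\mathcal L)<m^{-5}/2$, over all unions $\mathcal L$ of at most $2^{m/6}$ lines. Then*
$$\mathbb Ef\le400\,m^2\,\mathbb E\kappa+\tfrac18.$$

*Proof.* For $A\subseteq\{1,\dots,m\}$, let $x\oplus A$ be $x$ with the spins in $A$ flipped. Let $\Gamma_x$ be the Gram matrix of $u_x,u_{x\oplus1},\dots,u_{x\oplus m}$. Call $x$ *regular* if
$$\|\Gamma_x-1\|_{\mathrm F}\le\tfrac12\qquad\text{and}\qquad\sum_Am^{-|A|}\|u_{x\oplus A}\|\le m.\tag{6}$$

*Step 1: counting irregular strings.* Let $\omega$ be the reduced state of $G\Phi$ on the $m$ spins. For a product unit vector $\alpha$, put $X(\alpha)=\langle\alpha|2^m\omega-1|\alpha\rangle$. By Haar invariance, its distribution does not depend on $\alpha$.

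Relative entropy dominates squared Hellinger distance, so $2^{-m}\sum_x(\|u_x\|-1)^2\le\kappa$. Also $\min\{(s^2-1)^2,1\}\le6(s-1)^2$ for $s\ge0$. Hence
$$\mathbb E\min\{X(\alpha)^2,1\}\le6\,\mathbb E\kappa.$$

Each entry of $\Gamma_x-1$ has the form $\operatorname{tr}[(2^m\omega-1)|y\rangle\langle z|]$, where $y$ and $z$ differ on at most two spins. On one spin,
$$|0\rangle\langle1|=\tfrac12\sum_{j=0}^3\mathrm i^j|\alpha_j\rangle\langle\alpha_j|,\qquad\alpha_j=(|0\rangle+\mathrm i^j|1\rangle)/\sqrt2.$$
Thus the entry is a combination of at most $16$ variables $X(\alpha)$, with coefficients whose squared moduli sum to one. By Cauchy–Schwarz and subadditivity of $\min\{\cdot,1\}$,
$$\mathbb E\min\{\|\Gamma_x-1\|_{\mathrm F}^2,1\}\le96(m+1)^2\,\mathbb E\kappa.$$

The sum in (6) has expectation at most $(1+1/m)^m\le e$. By Markov's inequality, the expected fraction of irregular strings is at most $400m^2\,\mathbb E\kappa+e/m$.

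*Step 2: perturbing the basis.* Fix $G$, and with it the regular strings. Let $\gamma=m^{-4}$ and $\Lambda=\{\pm1\pm\mathrm i\}$. Draw $\zeta$ uniformly from $\Lambda^m$, and define the product unitary
$$Q=\bigotimes_{i=1}^m\frac1{\sqrt{1+2\gamma^2}}\begin{pmatrix}1&\gamma\zeta_i\\-\gamma\bar\zeta_i&1\end{pmatrix}.$$
When $G$ is random, $QG$ has the same distribution as $G$. It therefore suffices to bound $\mathbb Ef(QG)$.

Put $\zeta_i^x=\zeta_i$ if $x_i=0$, and $\zeta_i^x=-\bar\zeta_i$ if $x_i=1$. Replacing $G$ by $QG$ replaces $u_x$ by $u'_x=(1+2\gamma^2)^{-m/2}v_x$, where
$$v_x=\sum_A\gamma^{|A|}\Big(\prod_{i\in A}\zeta_i^x\Big)u_{x\oplus A}.$$
Let $M_x$ be the matrix with columns $u_{x\oplus i}$. For regular $x$, the terms with $|A|\ge2$ have total norm at most $(\sqrt2\gamma m)^2m=2m^{-5}$. Therefore
$$v_x=u_x+\gamma M_x\zeta^x+O(m^{-5}),\qquad\|\gamma M_x\zeta^x\|=O(m^{-7/2}).\tag{7}$$
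In particular $\|u'_x\|\ge1/2$.

*Step 3: collisions are rare.* Say that regular strings $x,y$ *collide* if the sine distance between $v_x$ and $v_y$ is at most $2m^{-5}$. Let $S=\{i:x_i\ne y_i\}$. We show that
$$\Pr_\zeta[x,y\text{ collide}]\le(3/4)^{|S|}.\tag{8}$$

Fix $\zeta$ outside $S$. The vector $\xi=(\zeta_i^x)_{i\in S}$ is uniform on $\Lambda^S$, and $\zeta_i^y=-\bar\xi_i$ on $S$. Let $E\subseteq\Lambda^S$ be the set of $\xi$ that give a collision, and assume it is nonempty.

We use the exterior product, normalized so that $\|u\wedge v\|$ is $\|u\|\|v\|$ times the sine distance. A collision gives $\|v_x\wedge v_y\|=O(m^{-5})$. Insert (7) and divide by $\gamma$ to obtain
$$T\xi+T'\bar\xi=c+O(1/m)\qquad(\xi\in E).\tag{9}$$
Here $c$ does not depend on $\xi$. The maps $T\alpha=(M_x\alpha)\wedge u_y$ and $T'\alpha=-u_x\wedge(M_y\alpha)$ on $\mathbb C^S$ are complex-linear.

By (6), $\operatorname{dist}(M_x\alpha,\mathbb Cu_x)\ge\|\alpha\|/\sqrt2$ and $\|u_y\|\ge1/\sqrt2$. Since $E$ is nonempty, (7) shows that $u_x$ and $u_y$ have sine distance $O(m^{-7/2})$. Consequently
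$$\|T\alpha\|\ge\|\alpha\|/3\qquad(\alpha\in\mathbb C^S).\tag{10}$$

We claim that $(\xi,\xi')\mapsto\xi+\mathrm i\xi'$ is injective on $E\times E$. Suppose $\xi^{(1)}+\mathrm i\xi^{(2)}=\xi^{(3)}+\mathrm i\xi^{(4)}$, and put $\alpha=\xi^{(1)}-\xi^{(3)}$. Then $\xi^{(2)}-\xi^{(4)}=\mathrm i\alpha$. Taking differences in (9) gives
$$T\alpha+T'\bar\alpha=O(1/m),\qquad\mathrm iT\alpha-\mathrm iT'\bar\alpha=O(1/m).$$
So $T\alpha=O(1/m)$. A nonzero difference of points of $\Lambda^S$ has norm at least $2$, and (10) therefore forces $\alpha=0$. This proves injectivity.

The set $\Lambda+\mathrm i\Lambda$ has nine elements, so $|E|^2\le9^{|S|}$. Since $|\Lambda^S|=4^{|S|}$, this proves (8).

*Step 4: covering by lines.* Averaging (8) over $x$ and $y$, the expected fraction of pairs that are regular and collide is at most $(7/8)^m$.

Suppose a fraction $f'$ of all strings are regular and satisfy $\operatorname{dist}(u'_x,\mathcal L)<m^{-5}/2$. Assign each to a nearest line of $\mathcal L$. Two strings assigned to the same line collide. By Cauchy–Schwarz, the fraction of colliding pairs is at least $f'^2\,2^{-m/6}$. This holds for every $\mathcal L$, so
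$$\mathbb E\max_{\mathcal L}f'\le\big(2^{1/6}\cdot\tfrac78\big)^{m/2}.$$
The right side tends to zero. Adding the irregular fraction from Step 1 proves the claim. ∎

*Proof* (of Theorem 2 of the main text). Write $\psi=U|0^N\rangle$, absorbing the initial product state into $U$. Conjugation by $U$ or $U^\dagger$ spreads an operator by at most $t$ sites in each direction. Define
$$P_k=\prod_{i>k+t}U\,|0\rangle\langle0|_i\,U^\dagger.$$
This projector acts trivially on the first $k$ spins. On the remaining spins it has rank at most $2^t$, and its ranges $\mathcal S_k$ satisfy (4). The rotated spaces $G\mathcal S_k$ satisfy (4) for $G\psi$.

Every unit vector $w\in\mathcal S_k$ has the same reduced state as $\psi$ on the spins after $k+2t$. Indeed, $U^\dagger(|0^k\rangle\otimes w)$ equals $|0\cdots0\rangle$ on the spins after $k+t$. For an observable $O$ after $k+2t$, the operator $U^\dagger OU$ is supported on those spins.

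Set
$$J=2^tm^5,\qquad n=Jm,\qquad\tau=2^{-12}m^{-2}.$$
Consider a window $I=(k,k+n]$, divided into $J$ blocks of $m$ spins.

*One vector.* Fix a unit vector $w\in\mathcal S_k$. In the Born distribution of $Gw$, let $\kappa_j$ be $m\ln2$ minus the entropy of block $j$ conditioned on the earlier blocks of $I$. Let $\chi_j$ be the indicator of the event $d_{k+jm}(Gw)\ge m^{-5}/3$. Both depend only on the factors of $G$ in the first $j$ blocks.

Condition on the factors in the first $j-1$ blocks, and suppose that the conditional mean of $\kappa_j$ is at most $\tau$. Apply Claim 3 to each normalized slice following these blocks, and average with the Born weights. The averaged fraction $f$ has conditional mean at most $400m^2\tau+1/8\le1/4$. So it is at most $1/2$ with probability at least $1/2$. In that event
$$d_{k+jm}(Gw)^2\ge\tfrac12\,(m^{-5}/2)^2,$$
and $\chi_j=1$.

It follows that $Y_j=\kappa_j+2\tau\chi_j\in[0,m]$ always has conditional mean at least $\tau$. The multiplicative Chernoff bound for adapted variables gives
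$$\Pr\Big[\sum_jY_j\le J\tau/2\Big]\le e^{-J\tau/(8m)}=\exp(-2^tm^2/2^{15}).\tag{11}$$

*All vectors.* Take an $m^{-6}$-net of the unit sphere of $\mathcal S_k$, with at most $(3m^6)^{2^{t+1}}$ points. It does not depend on $G$. By (11) and a union bound, with probability at least $1-2^{-m-1}$ every point of the net has $\sum_jY_j>J\tau/2$.

Let $\kappa(I)$ be $n\ln2$ minus the entropy of the Born distribution of $G\psi$ on $I$. The distributions of $Gw$ and $G\psi$ agree on all but the first $2t$ spins of $I$. By the chain rule,
$$\sum_j\kappa_j\le\kappa(I)+2t\ln2\le\kappa(I)+J\tau/4.$$
Suppose the net event holds and $\kappa(I)\le J\tau/4$. Then every point of the net has some $\chi_j=1$. Since $d_\ell$ is $1$-Lipschitz, $I$ is $(m/6,\,m^{-5}/4)$-hard for $G\psi$.

*Most windows.* Take $\nu=\lfloor N/n\rfloor\ge N/(2n)$ disjoint windows. Subadditivity of entropy gives $\mathbb E\sum_I\kappa(I)\le N\delta(\psi)$. The expected number of windows with $\kappa(I)>J\tau/4$ is therefore at most
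$$4N\delta(\psi)/(J\tau)\le2^{15}m^3\delta(\psi)\,\nu.$$
By Markov's inequality, at least $\nu/2$ windows are hard, except with probability at most $2^{16}m^3\delta(\psi)+2^{-m}$.

The assumed bound on $\mu(\phi)$ implies $\mu(\phi)(3t+12+5\log_2m)\le m/6$. Claim 2 now gives
$$F(\phi,G\psi)\le\exp\!\Big(-\frac N{4n}\cdot\frac{m^{-10}}{256}\Big)\le\exp\!\Big(-\frac N{2^tm^{17}}\Big).\qquad∎$$

## D. Entropy Deficit of Random Circuits

The next estimate is the domain-wall argument of Refs. [14,15]. We include it to cover open boundaries and all $N$.

**Claim 4.** *For a Haar-random brickwork circuit of depth $t\ge2$, $\ \mathbb E\,\delta(\psi)\le(4/5)^{t-1}+1/N$.*

*Proof.* Let $\mathcal Z=2^N\,\mathbb E\sum_z|(G\psi)(z)|^4$, averaged over both the circuit and $G$. By Jensen's inequality, $N\,\mathbb E\delta\le\ln\mathcal Z$. Averaging over $G$ gives
$$\mathcal Z=(2/3)^N\sum_{\sigma\subseteq\{1,\dots,N\}}\mathbb E\,\langle\psi^{\otimes2}|\mathrm{SWAP}_\sigma|\psi^{\otimes2}\rangle.$$

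Evolve each swap backwards through the circuit. A gate leaves it unchanged unless exactly one of the gate's two spins lies in $\sigma$. In that case, the Haar average is $2/5$ times the sum of the swaps that contain both spins or neither. Every swap has expectation one in the initial state.

Describe $\sigma$ by its domain walls; each set of walls arises from two sets $\sigma$. A wall hit by a gate moves one bond left or right, with weight $2/5$ for each choice. Walls vanish at the ends of the chain, and annihilate in pairs when they meet. Three walls can meet only in the first step, and we then let the two that moved annihilate. From the second step on, every remaining wall moves. Thus $\mathcal Z$ is a sum of positive weights over wall histories.

Histories in which no wall survives contribute at most $2$. Indeed, they contribute equally to every deeper circuit obtained by prepending layers. At infinite depth the second moment is the Haar moment [23], and $\mathcal Z$ tends to $2^{N+1}/(2^N+1)<2$.

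Any history is determined by its surviving paths together with the history that remains when they are deleted. The latter has no survivors, and the weights multiply. The surviving paths from a given bond have total weight at most $(4/5)^{t-1}$. Hence
$$\mathcal Z\le2\big(1+(4/5)^{t-1}\big)^{N-1},$$
and taking logarithms proves the claim. ∎

*Proof* (of Theorem 1 of the main text). Each $G_i$ can be absorbed into the last gate acting on spin $i$, so $G\psi$ and $\psi$ have the same distribution. Apply Theorem 2 with $m=\lfloor1.06^t\rfloor$, and average its failure probability over the circuit. For large $t$, Claim 4 bounds this average by
$$2^{16}m^3\big((4/5)^{t-1}+6^{-t}\big)+2^{-m}\le0.96^t,$$
because $1.06^3\cdot0.8<0.953$. For large $t$ we also have $2^tm^{17}\le6^t$ and $m/[50(t+\log_2m)]\ge1.05^t$. ∎

## E. Hard Windows in the Kicked Ising Chain

Let $D=2^t$. Let $V$ be the operator $U_g$ of Eq. (3) on an auxiliary chain of $t$ spins. For a string $x$ of length $n$, put
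$$V_x=(VZ_t^{x_n})\cdots(VZ_t^{x_1}).$$

We use the known space-time duality of the model [18–20]. Insert computational bases between the periods in (3), and let $c_i\in\{0,1\}^t$ list the successive values of spin $i$ before the final one. Neighboring lists are coupled by $(-1)^{c_i\cdot c_{i+1}}=2^{t/2}\langle c_{i+1}|\mathsf H^{\otimes t}|c_i\rangle$. The remaining weight of $c_i$ is the corresponding entry of the diagonal operator $\prod\mathrm{CZ}\prod e^{-\mathrm igZ}\,Z_t^{z_i}$, where $z_i$ is the final value. Collecting the normalizations,
$$\psi_{g,t}(z)=2^{(t-N)/2}\,\langle0^t|V_z|+^t\rangle.\tag{12}$$

The next claim is a quantitative version of the design theorem of Ho and Choi [20]. As in their work, the starting point is that the two dual gates are universal.

**Claim 5.** *Let $g/\pi$ be irrational, $t\ge t_0(g)$, $n\ge t^{15t}$ and $1\le q\le D$. For all unit vectors $a,v\in\mathbb C^D$ and uniform $x\in\{0,1\}^n$,*
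$$\Big|\,\mathbb E_x|\langle a|V_x|v\rangle|^{2q}-\binom{D+q-1}{q}^{-1}\Big|\le4^{-D}.$$

*Proof.* Let $\rho(A)=A^{\otimes q}\otimes\bar A^{\otimes q}$ and $\Theta(A)=VAV^\dagger$. Let $f$ be a unit vector orthogonal to all $\rho$-invariant vectors. For unitary $A$, define
$$|A|_s=\max_{|j|\le s}\|\rho(\Theta^jA)f-f\|.$$
This quantity ignores phases, is unchanged under inversion, and is subadditive under products. Moreover,
$$|\Theta^{\pm1}A|_s\le|A|_{s+1},\qquad|A|_s\le|A'|_s+2D\|A-A'\|.$$

*Step 1: we show that $|Z_t|_{2t+1}>\epsilon:=t^{-7t}$.* Suppose otherwise. With the convention $Z_0=Z_{t+1}=1$, direct calculation gives
$$\Theta(Z_i)=X_i,\qquad\Theta^{-1}(Z_i)=X_ie^{-2\mathrm igZ_i}Z_{i-1}Z_{i+1}.\tag{13}$$
Put $C_i=\Theta(Z_i)\,\Theta^{-1}(Z_i)$. Then
$$C_i^2=e^{-4\mathrm igZ_i},\qquad\Theta(C_i^2)=e^{-4\mathrm igX_i},\qquad Z_{i-1}=e^{2\mathrm igZ_i}Z_{i+1}C_i.\tag{14}$$

The first two gates in (14) generate a dense subgroup of $SU(2)$, because $g/\pi$ is irrational. By the Solovay–Kitaev theorem [24], every element of $SU(2)$ is within $\epsilon$ of a word in them and their inverses of length at most $\lambda=O_g(\log^4(1/\epsilon))$. For large $t$ we have $4\lambda+4\le t^5$.

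Let $a_i=2D\epsilon\,t^{5(t-i)}$. We prove by downward induction that $|Z_i|_{2i+1}\le a_i$ and $|Z_{i+1}|_{2i+1}\le a_i$. This holds at $i=t$ by assumption.

If it holds at $i$, then $|C_i|_{2i}\le2a_i$, and both generators have $|\cdot|_{2i-1}\le4a_i$. Every gate on spin $i$ therefore has $|\cdot|_{2i-1}\le4\lambda a_i+2D\epsilon$. The last identity in (14) gives
$$|Z_{i-1}|_{2i-1}\le(4\lambda+4)a_i\le a_{i-1},$$
which completes the induction. Along the way we have shown that every single-spin gate has $|\cdot|_1\le a_0$.

By (13), a gate on spin $i$ conjugates $\Theta^{-1}(e^{\mathrm i\pi Z_i/4})$ into $e^{\mathrm i\pi Z_{i-1}Z_iZ_{i+1}/4}$. The latter thus has $|\cdot|_0\le3a_0$. For $i=t$ it is a CNOT, up to single-spin gates. For $1<i<t$, conjugation by a CNOT on spins $i,i+1$ turns it into $e^{\mathrm i\pi Z_{i-1}Z_i/4}$, again a CNOT up to single-spin gates. By downward induction, all nearest-neighbor CNOTs have $|\cdot|_0\le2^{O(t)}a_0$.

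Every unitary on $t$ spins is a product of $2^{O(t)}$ single-spin gates and nearest-neighbor CNOTs [25]. Thus
$$\|\rho(A)f-f\|\le2^{O(t)}t^{-2t}<\tfrac12$$
for all $A$, once $t$ is large. But the Haar average of $\rho(A)f$ is zero, which contradicts $\|f\|=1$.

*Step 2: contraction.* Let $h=4t+3$. Applying Step 1 to $\rho(V)^{2t+1}f$ shows that
$$\|\rho(\Theta^{-j}Z_t)f-f\|>\epsilon\quad\text{for some }0\le j<h.\tag{15}$$
Let $\mathcal M=\tfrac12[\rho(V)+\rho(VZ_t)]$ and $\Pi_j=\tfrac12[1+\rho(\Theta^{-j}Z_t)]$. The $\Pi_j$ are orthogonal projectors, and
$$\mathcal M^h=\rho(V)^h\,\Pi_{h-1}\cdots\Pi_0.$$

Write $\|\mathcal M^hf\|^2=1-\theta$. The squared increments along the sequence $f,\Pi_0f,\Pi_1\Pi_0f,\dots$ sum to $\theta$. Each of its terms is therefore within $\sqrt{h\theta}$ of $f$. The term $\Pi_j\cdots\Pi_0f$ is fixed by $\rho(\Theta^{-j}Z_t)$, so (15) gives $\epsilon\le2\sqrt{h\theta}$.

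The operator $\mathcal M$ fixes the invariant vectors and preserves their orthogonal complement. On that complement,
$$\|\mathcal M^n\|\le\big(1-\epsilon^2/(4h)\big)^{\lfloor n/h\rfloor/2}\le4^{-D}$$
for $n\ge t^{15t}$ and large $t$. Take the matrix element of $\mathcal M^n$ between $a^{\otimes q}\otimes\bar a^{\otimes q}$ and $v^{\otimes q}\otimes\bar v^{\otimes q}$. The invariant part contributes the Haar moment $\binom{D+q-1}q^{-1}$, which proves the claim. ∎

*Proof* (of Theorem 3 of the main text). Let $n=t^{15t}$. Define linear maps $T_k$ from $\mathbb C^D$ to the spins $(k,N]$ by
$$(T_kv)(y)=2^{(t-N+k)/2}\,\langle0^t|V_y|v\rangle.$$
Their slices obey $(T_kv)_x=2^{-|x|/2}\,T_{k+|x|}V_xv$, where $|x|$ is the length of $x$. Together with (12), this shows that the ranges $\mathcal S_k$ of the $T_k$ satisfy (4). If $N-k\ge n$, Claim 5 with $q=1$ gives
$$\tfrac12\|v\|^2\le\|T_kv\|^2\le2\|v\|^2.\tag{16}$$

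Next take $q=D$, and use $\binom{2D-1}D\ge4^D/(4D)$. Markov's inequality gives, for unit vectors $a,v$ and uniform $x\in\{0,1\}^n$,
$$\Pr_x\big[\,|\langle a|V_x|v\rangle|^2\ge\tfrac12\,\big]\le5D\,2^{-D}.$$
Consequently, given any $v$ and any $2^{D/2}$ lines in $\mathbb C^D$, at least half of the vectors $V_xv$ have squared distance at least $\|v\|^2/2$ from all these lines.

Let $k+2n\le N$, and let $w=T_kv$ be a unit vector. By (16), $\|v\|^2\ge1/2$. In computing $d_{k+n}(w)$ we may take the lines inside $\mathcal S_{k+n}$, since projecting them there does not increase their distance to the slices. Pull them back by $T_{k+n}$ and use (16) again. With $\beta=D/2$, we find
$$d_{k+n}(w)^2\ge\tfrac12\cdot\tfrac12\cdot\tfrac12\|v\|^2\ge\tfrac1{16}.$$

Each such window is thus $(D/2,\,1/4)$-hard, and there are at least $\lfloor N/n\rfloor-1\ge N/(3n)$ disjoint ones. For $t\ge12$, the bound $\mu(\phi)\le2^t/(8t)$ implies $\mu(\phi)(3t+12)\le D/2$. Claim 2 gives
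$$F(\phi,\psi_{g,t})\le e^{-N/(768n)}\le\exp(-N/t^{16t}).\qquad∎$$
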